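\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{\mathsf{tr}}
\DeclareMathOperator{\diag}{\mathsf{diag}}
\DeclareMathOperator{\fw}{\mathsf{fw}}
\DeclareMathOperator{\tw}{\mathsf{tw}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Snk}[2]{\mathcal{S}^{#1,#2}_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title{On exactness of $k$-PSD closures below the treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k$-PSD closure relaxes a semidefinite program by requiring only the $k\times k$ principal submatrices of the variable to be positive semidefinite. We ask for which sparsity graphs this relaxation is exact for every choice of the data. Chordal completion gives exactness when $k$ exceeds the treewidth. We show that this condition is not necessary, and that it can be off by an unbounded factor. For $k=4$, the relaxation is exact if and only if the graph has no $K_5$, octahedron or pentagonal prism minor. On graphs of bounded degree and growing girth, it is exact for some $k=o(n)$. For a random regular graph, whose treewidth is linear in $n$, the least such $k$ lies between constant multiples of $n/\log^2 n$ and $n\log\log n/\log n$.
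\end{abstract}

\maketitle

\section{Introduction}

Let $\cS^n_+$ be the cone of real $n\times n$ positive semidefinite (PSD) matrices, and consider the semidefinite program
\begin{equation}\label{SDP}\tag{SDP}
\inf\bigl\{\ip{A_0}{X}\ :\ \ip{A_i}{X}=b_i\ \ (i=1,\dots,m),\ \ X\in\cS^n_+\bigr\}.
\end{equation}
A standard relaxation replaces $\cS^n_+$ by the following larger cone.

\begin{dfn}[$k$-PSD closure \cite{BDMS}]
The cone $\Snk{n}{k}$ consists of the symmetric $n\times n$ matrices whose principal submatrices of order at most $k$ are PSD.
\end{dfn}

Its dual cone consists of the matrices of \emph{factor width} at most $k$. These are the sums of matrices $vv^\top$ in which each $v$ has at most $k$ non-zero entries \cite{BCPT,GKS}.

The distance between $\Snk{n}{k}$ and $\cS^n_+$ was estimated in \cite{BDMS,BDSS}. Gouveia et al.\ \cite{GKS} and Bhardwaj et al.\ \cite{BNP} described the extreme rays of $\Snk{n}{n-1}$. The latter authors also exhibit a non-PSD extreme ray for every $2\le k<n$, so some objective always distinguishes the two cones. They suggest that the geometry of the closures might explain why the relaxation is nevertheless exact in some cases.

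In applications the data are usually sparse, and sparse data may be unable to detect the additional extreme rays. For a graph $G$ on $n$ vertices, let $\cS(G)$ be the space of symmetric matrices that vanish at all pairs of distinct non-adjacent vertices.

\begin{dfn}
The graph $G$ is \emph{$k$-exact} if replacing $\cS^n_+$ by $\Snk{n}{k}$ preserves the value of every instance of \eqref{SDP} with $A_0,\dots,A_m\in\cS(G)$. The least such $k\ge1$ is denoted by $\fw(G)$.
\end{dfn}

By duality, $\fw(G)$ is the largest factor width of a PSD matrix in $\cS(G)$. The chordal completion and decomposition theorems \cite{GJSW,AHMR} give
\begin{equation}\label{eq:chordal}
\fw(G)\le \tw(G)+1,
\end{equation}
where $\tw$ denotes treewidth. The closest earlier statement we know is that of Johnston et al.\ \cite[Theorem 2]{JMP}, who bound the factor width of a matrix with a chordal pattern by the clique number. Other exactness results impose conditions on the signs of the data \cite{SL}. A related parameter, the Gram dimension of Laurent and Varvitsiotis \cite{LV}, bounds the rank of an optimal solution in terms of $G$.

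Our question is whether \eqref{eq:chordal} is the only way in which sparsity forces exactness. Once $\fw$ is seen to be minor monotone, the answer is yes for $k\le3$. The $2$-exact graphs are the forests, and the $3$-exact graphs are those with no $K_4$ minor. We show that the answer changes at $k=4$, where we determine all the exact graphs, and that the ratio $\tw(G)/\fw(G)$ is unbounded.

Section \ref{sec:results} states the results, Section \ref{sec:prelim} collects notation and lemmas, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:results}

Let $K_{2,2,2}$ be the octahedron and $C_5\times K_2$ the pentagonal prism. The Wagner graph $V_8$ has vertex set $\mathbb{Z}_8$, with $i$ adjacent to $i\pm1$ and $i+4$.

\begin{thm}\label{thm:four}
A graph is $4$-exact if and only if it has none of $K_5$, $K_{2,2,2}$ and $C_5\times K_2$ as a minor.
\end{thm}

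The minimal forbidden minors for treewidth at most $3$ are these three graphs and $V_8$ \cite{APC}. Those for Gram dimension at most $4$ are $K_5$ and $K_{2,2,2}$ \cite{LV}. The $4$-exact graphs therefore lie strictly between these two classes.

The next theorem gives two sources of exactness that do not involve tree decompositions. Here $\vartheta(G)$ is the Lov\'asz number, which is at least the independence number of $G$.

\begin{thm}\label{thm:upper}
Let $G$ be a graph on $n$ vertices.
\begin{enumerate}
\item We have $\fw(G)\le n+1-\lfloor\vartheta(G)\rfloor$.
\item If $G$ has maximum degree at most $\Delta$ and girth at least $g$, where $3\le g\le\log n$, then
\[
\fw(G)\le C_\Delta\,\frac{n\log g}{g},
\]
where $C_\Delta$ depends only on $\Delta$.
\end{enumerate}
\end{thm}

Large girth is compatible with linear treewidth, and this leads to the unbounded ratio.

\begin{cor}\label{cor:regular}
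For each $\Delta\ge3$ there are $c,C>0$ such that a uniformly random $\Delta$-regular graph $G$ on $n$ vertices satisfies, with probability tending to $1$,
\[
\tw(G)\ge cn\qquad\text{and}\qquad \frac{cn}{\log^2 n}\le\fw(G)\le \frac{Cn\log\log n}{\log n}.
\]
\end{cor}

\begin{cor}\label{cor:dense}
Almost all graphs on $n$ vertices have $\tw(G)\ge n-O(\log n)$ and $\fw(G)\le n-\Omega(\sqrt n)$.
\end{cor}

We do not determine the exact order of $\fw(G)$ in either corollary, or the forbidden minors for $k\ge5$. The results concern the strength of the relaxation and make no claim about the cost of solving it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\ip{A}{X}=\tr(AX)$, and $\I$ for an identity matrix. The entries of a matrix $M$ are $m_{uv}$, and $M_U$ is its principal submatrix on the index set $U$. The vectors $e_v$ form the standard basis. A vector is \emph{$k$-sparse} if it has at most $k$ non-zero entries. Logarithms are natural.

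The matrices of factor width at most $k$ form a closed convex cone that is invariant under diagonal congruence. To bound the factor width of all PSD matrices in $\cS(G)$, it therefore suffices to treat the positive definite ones, after any invertible diagonal scaling.

\subsection{Preliminary Lemmas}

\begin{lem}\label{lem:dual}
The following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is $k$-exact.
\item[(b)] Every PSD matrix in $\cS(G)$ has factor width at most $k$.
\item[(c)] Every $X\in\Snk{n}{k}$ has a \emph{completion}, that is, a PSD matrix that agrees with $X$ on the diagonal and on the edges of $G$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume (a), and let $B\in\cS(G)$ be PSD. Minimizing $\ip{B}{X}$ subject to $\tr X=1$ shows that $B$ lies in the dual of $\Snk{n}{k}$. This gives (b).

The orthogonal projection of $\cS^n_+$ onto $\cS(G)$ is closed, because the diagonal of a PSD matrix bounds its other entries. The dual of this projection in $\cS(G)$ is $\cS(G)\cap\cS^n_+$. Hence (b) implies (c) by separation. Finally, a completion has the same objective and constraint values as $X$, so (c) implies (a).
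\end{proof}

\begin{lem}\label{lem:ops}
The parameter $\fw$ has the following properties.
\begin{enumerate}
\item[(a)] $\fw(K_m)=m$.
\item[(b)] If $G'$ is a minor of $G$, then $\fw(G')\le\fw(G)$.
\item[(c)] If $G_1\cap G_2$ is complete or empty, then $\fw(G_1\cup G_2)=\max\{\fw(G_1),\fw(G_2)\}$.
\item[(d)] $\fw(G)\le\fw(G-v)+1$ for every vertex $v$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The all-ones matrix has factor width $m$.

(b) Let $G$ be $k$-exact and let $X'$ lie in the $k$-PSD closure on the vertices of $G'$. Put $x_{uv}=x'_{ij}$ when $u,v$ lie in the branch sets of $i,j$, and set all other entries to zero. Then $X\in\Snk{n}{k}$. The Gram vectors of a completion of $X$ coincide along each edge inside a branch set. They are thus constant on branch sets, and they give a completion of $X'$.

(c) Complete on $G_1$ and $G_2$ separately. The two families of Gram vectors have the same inner products on the common clique, so an isometry makes them coincide there. The reverse inequality follows from (b).

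(d) Let $B=\left(\begin{smallmatrix}B'&a\\a^\top&\beta\end{smallmatrix}\right)\succ0$, where $B'=VV^\top$ and the columns of $V$ are $k$-sparse. The vector $z=V^\top B'^{-1}a$ satisfies $Vz=a$ and $\|z\|^2=a^\top B'^{-1}a<\beta$. Append the row $z^\top$ to $V$, and then the column $(\beta-\|z\|^2)^{1/2}e_v$. This factors $B$ with $(k+1)$-sparse columns.
\end{proof}

The next lemma is essentially known. See \cite{JMPP} for such spectral criteria and \cite{BDSS} for the dual viewpoint.

\begin{lem}\label{lem:proj}
Let $M$ be an $n\times n$ matrix with $0\preceq M\preceq\I$ and $\tr M\ge r$, where $r$ is an integer. Then $M$ has factor width at most $n+1-r$.
\end{lem}

\begin{proof}
We may assume that $r\ge1$ and, after scaling $M$ down, that $\tr M=r$. The vector of eigenvalues is then a convex combination of $0/1$ vectors with $r$ ones. So it suffices to treat $M=UU^\top$, where $U$ is $n\times r$ and $U^\top U=\I$.

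For a set $S$ of $r-1$ row indices, define $y_S\in\R^r$ by letting $y_S^\top z$ be the determinant formed by these rows of $U$ and the row $z^\top$. The Cauchy--Binet formula gives
\[
1+\|z\|^2=\det(U^\top U+zz^\top)=1+\sum_S(y_S^\top z)^2 .
\]
Hence $\sum_S y_Sy_S^\top=\I$ and $M=\sum_S(Uy_S)(Uy_S)^\top$. The vector $Uy_S$ vanishes on $S$.
\end{proof}

The following normalization is a variant of Forster's isotropic scaling \cite{For}.

\begin{lem}\label{lem:scale}
Let $0<\eps<1$. For each $B\succ0$ there is a positive diagonal matrix $S$, depending continuously on $B$, such that the inverse of
\[
H_\eps(B):=SBS+\eps\I
\]
has all its diagonal entries equal to $1$.
\end{lem}

\begin{proof}
For $y\in\R^n$ put $D=\diag(e^{y_v})$ and $f(y)=\log\det(B+D)-\eps\sum_v y_v$. We have
\[
\det(B+D)=\sum_{U}\det(B_{U^c})\exp\Bigl(\sum_{v\in U}y_v\Bigr),
\]
and all $2^n$ coefficients are positive. The Hessian of $f$ is therefore the covariance matrix of a distribution with full support on $\{0,1\}^n$, so it is positive definite. Also $f(y)\ge\text{const}+\sum_v(\max\{y_v,0\}-\eps y_v)$, so $f$ is coercive.

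Thus $f$ has a unique critical point, which is continuous in $B$ by the implicit function theorem. At that point $d_{vv}((B+D)^{-1})_{vv}=\eps$ for all $v$. Take $S=(\eps D^{-1})^{1/2}$.
\end{proof}

We also need two standard identities for Gaussian models on trees.

\begin{lem}\label{lem:tree}
Let $T$ be a tree and let $M\in\cS(T)$ be positive definite. Put $\Sigma=M^{-1}$, $\sigma_v=\Sigma_{vv}$ and $\rho_{uv}=\Sigma_{uv}/\sqrt{\sigma_u\sigma_v}$.
\begin{enumerate}
\item[(a)] If $v$ lies on the path from $u$ to $w$, then $\rho_{uw}=\rho_{uv}\rho_{vw}$.
\item[(b)] If $uv$ is an edge, then $|m_{uv}|\sqrt{\sigma_u\sigma_v}=|\rho_{uv}|/(1-\rho_{uv}^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $u,w\ne v$, the $(u,w)$ entry of $(M_{T-v})^{-1}$ is $\Sigma_{uw}-\Sigma_{uv}\Sigma_{vw}/\sigma_v$. It vanishes when $v$ separates $u$ from $w$, which gives (a).

The inverse of $\Sigma_{\{u,v\}}$ is the Schur complement of $M$ onto $\{u,v\}$. Its off-diagonal entry is $m_{uv}$, because no component of $T-\{u,v\}$ is adjacent to both $u$ and $v$. This gives (b).
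\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof Strategy}
Graph structure theory reduces Theorem \ref{thm:four} to the graphs $V_8$ and $C_5\times K_2$. A $5\times5$ matrix of factor width $5$ has a rigid sign pattern, and we show that Gaussian elimination on $V_8$ cannot produce it. On the prism we construct a PSD matrix whose range contains too few $4$-sparse vectors.

Both parts of Theorem \ref{thm:upper} rest on Lemma \ref{lem:proj}. For part (1), a diagonal scaling is enough. For part (2), a polynomial identity splits a matrix into two pieces.
\begin{itemize}
\item The first is a sum of squares of vectors supported in small neighbourhoods.
\item The second has a nearly flat spectrum, so Lemma \ref{lem:proj} applies to it.
\end{itemize}
The difficulty is that the matrix may be arbitrarily ill conditioned. We use the girth to show that, after the scaling of Lemma \ref{lem:scale}, its large entries lie on small disjoint trees. A change of basis with $2$-sparse columns then removes them.

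\subsection{Proof of Theorem \ref{thm:four}}

\begin{prop}\label{prop:sign}
Let $m\ge2$ and let $M\in\cS^m_+$ have factor width $m$. Then there are signs $s_i\in\{\pm1\}$ with $s_is_jm_{ij}>0$ for all $i\ne j$.
\end{prop}

\begin{proof}
Choose $X\in\Snk{m}{m-1}$ with $\ip{M}{X}<0$. Every member of the convex set $\mathcal{C}=\{N\succeq0:\ip{N}{X}<0\}$ has factor width $m$. By Lemma \ref{lem:ops}(c), the graph $K_m$ minus an edge is $(m-1)$-exact. So no member of $\mathcal{C}$ has a zero off-diagonal entry, and the sign of each such entry is constant on $\mathcal{C}$. Since $X$ is not PSD, $\mathcal{C}$ contains a matrix $zz^\top$. Take $s_i$ to be the sign of $z_i$.
\end{proof}

\begin{prop}\label{prop:wagner}
The graph $V_8$ is $4$-exact.
\end{prop}

\begin{proof}
Let $B\in\cS(V_8)$ be positive definite. The vertices $0,2,5$ are pairwise non-adjacent, with neighbourhoods $\{1,4,7\}$, $\{1,3,6\}$ and $\{1,4,6\}$. Let $\alpha,\beta,\gamma$ be the corresponding columns of $B$, each divided by the square root of its diagonal entry. These vectors are $4$-sparse. The Schur complement
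\[
M=B-\alpha\alpha^\top-\beta\beta^\top-\gamma\gamma^\top
\]
is PSD and supported on $\{1,3,4,6,7\}$. At the seven non-edges within this set its entries are
\begin{gather*}
m_{17}=-\alpha_1\alpha_7,\quad m_{47}=-\alpha_4\alpha_7,\quad m_{13}=-\beta_1\beta_3,\quad m_{36}=-\beta_3\beta_6,\\
m_{14}=-\alpha_1\alpha_4-\gamma_1\gamma_4,\quad m_{16}=-\beta_1\beta_6-\gamma_1\gamma_6,\quad m_{46}=-\gamma_4\gamma_6 .
\end{gather*}
Suppose that $M$ has factor width $5$. By Proposition \ref{prop:sign}, we may change the signs of coordinates so that all seven entries are positive. The first line gives $\alpha_1\alpha_4>0$ and $\beta_1\beta_6>0$. The second line then gives $\gamma_1\gamma_4<0$, $\gamma_1\gamma_6<0$ and $\gamma_4\gamma_6<0$. This is impossible, since the product of these three numbers is a square. So $M$, and with it $B$, has factor width at most $4$.
\end{proof}

\begin{prop}\label{prop:prism}
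The graph $C_5\times K_2$ is not $4$-exact.
\end{prop}

\begin{proof}
Indices are taken modulo $5$. We use the parametrization of pentagons familiar from frieze patterns. For $x,y>1$ put
\begin{gather*}
(a_1,\dots,a_5)=\Bigl(\frac{1+y}{xy-1},\ x,\ y,\ \frac{1+x}{xy-1},\ xy-1\Bigr),\\
u_1=(1,0),\quad u_2=(0,1),\quad u_3=(-1,-x),\quad u_4=(y,xy-1),\quad u_5=(-a_1,-1).
\end{gather*}
Then $u_{i-1}+a_iu_i+u_{i+1}=0$ for every $i$. Writing $[i,j]=\det(u_i,u_j)$, we obtain
\[
[i,i+1]=1,\qquad [i-1,i+1]=-a_i .
\]
Let $J$ be the adjacency matrix of $C_5$ plus $\diag(a_i)$. The two coordinates of the $u_i$ give two independent vectors in its kernel. The submatrix $J_{\{2,3,4\}}$ has leading minors $x$, $xy-1$ and $1$. Hence $J$ is PSD of rank $3$.

From now on, unprimed symbols refer to $x=y=2$, where $a=(1,2,2,1,3)$. Primed symbols refer to an algebraically independent pair $x',y'>1$. The numbers $1,a'_1,\dots,a'_5$ are linearly independent over $\mathbb{Q}$. Indeed, a relation cannot involve $a'_1$ or $a'_4$, since $xy-1$ divides no non-zero linear polynomial, and $1,x,y,xy-1$ are independent.

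Label the vertices of the prism by $i^+$ and $i^-$, and put
\[
B=\begin{pmatrix}J+J'&J-J'\\ J-J'&J+J'\end{pmatrix}.
\]
Since $J-J'$ is diagonal, $B\in\cS(C_5\times K_2)$. Its quadratic form at $(s,t)$ is
\[
(s+t)^\top J(s+t)+(s-t)^\top J'(s-t).
\]
So $B$ is PSD, and its range is the space of linear dependencies among the ten vectors $p_{i^\pm}=(u_i,\pm u'_i)\in\R^4$. We determine the dependent sets of four of these vectors.
\begin{itemize}
\item A set $\{i^+,i^-,j^+,j^-\}$ is independent, since $[i,j]$ and $[i,j]'$ are non-zero.
\item A set $\{i^+,i^-,j^\alpha,l^\beta\}$, with $i,j,l$ distinct, is dependent exactly when $\beta[i,j][i,l]'=\alpha[i,l][i,j]'$. By linear independence over $\mathbb{Q}$, this holds exactly when $\{j,l\}=\{i-1,i+1\}$ and $\alpha=\beta$.
\item For four distinct indices, expand the determinant along the first two coordinates. This gives six terms $\pm[i,j][l,m]'$. Three are integers, and the others are non-zero integer multiples of three different $a'_h$. So the set is independent.
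\end{itemize}
Thus the dependent sets of size four are the closed neighbourhoods of the vertices. Every triple is independent, because it lies in seven sets of size four and at most four of these are closed neighbourhoods. Each closed neighbourhood therefore supports a unique dependency up to scale, and its four coefficients are non-zero.

Suppose that $B=\sum vv^\top$ with non-zero $4$-sparse vectors $v$. Each $v$ lies in the range of $B$, so it is one of these dependencies. The entry of $B$ at $((i-1)^\alpha,(i+1)^\alpha)$ is zero. Only vectors supported on the closed neighbourhood of $i^\alpha$ contribute to it, and their contributions are non-zero and have the same sign. So no such vector occurs, for any $i$ and $\alpha$. Then $B=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
The Gram matrix of the plane vectors $(\cos\frac{j\pi}{6},\sin\frac{j\pi}{6})$, $0\le j\le5$, lies in $\cS(K_{2,2,2})$. A non-zero vector in its range has at most one zero entry, so $\fw(K_{2,2,2})\ge5$. Necessity now follows from Proposition \ref{prop:prism} and Lemma \ref{lem:ops}(a),(b).

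For sufficiency we use the following structure theorem, stated in \cite[Section 2.2]{LV}. A graph with no $K_5$ or $K_{2,2,2}$ minor is a subgraph of a graph obtained by gluing, along cliques of size at most $2$, graphs of treewidth at most $3$ and copies of $V_8$ and $C_5\times K_2$.

Let $G$ be a minor-minimal counterexample. It has at least five vertices. Suppose it has a separator of size at most $2$, and take a smallest one. The two sides, with the separator made complete, are proper minors of $G$. Lemma \ref{lem:ops}(b),(c) then makes $G$ $4$-exact. Hence $G$ is $3$-connected, and so it is a subgraph of a single piece.

By \eqref{eq:chordal} and Proposition \ref{prop:wagner}, this piece is the prism, and $G$ is a proper subgraph of it. The prism is a minimal forbidden minor for treewidth at most $3$ \cite{APC}. So $G$ is $4$-exact by \eqref{eq:chordal}, a contradiction.
\end{proof}

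\subsection{Proof of Theorem \ref{thm:upper}(1)}

\begin{proof}
We use the formula \cite{LS}
\[
\vartheta(G)=\max\Bigl\{\sum_v z_v\ :\ T\succeq zz^\top,\ \ t_{vv}=z_v\text{ for all }v,\ \ t_{uv}=0\text{ for all edges }uv\Bigr\}.
\]
Take an optimal pair $(T,z)$. Let $W$ be the support of $z$, and put $D=\diag(z_W)$. Let $B\in\cS(G[W])$ be PSD with unit diagonal. The entrywise product of $B$ and $T_W-z_Wz_W^\top$ is $D-DBD$, and it is PSD by the Schur product theorem. Hence $D^{1/2}BD^{1/2}\preceq\I$, and this matrix has trace $\vartheta(G)$. Lemma \ref{lem:proj} gives $\fw(G[W])\le|W|+1-\lfloor\vartheta(G)\rfloor$. Now restore the other vertices by Lemma \ref{lem:ops}(d).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}(2)}

Fix integers $\Delta\ge2$ and $b\ge8$, and put
\[
\eps=4/b,\qquad R=2b+\lceil b\log(128\Delta^2b^4)\rceil .
\]
In the next two propositions, $G$ has maximum degree at most $\Delta$ and girth greater than $4R+1$. Every ball of radius $2R$ then induces a tree.

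Given $H\in\cS(G)$, call an edge $uv$ \emph{heavy} if $|h_{uv}|>16b$. The \emph{clusters} of $H$ are the vertex sets of the components of the spanning subgraph formed by the heavy edges.

\begin{prop}\label{prop:clusters}
If $B\in\cS(G)$ is positive definite, then every cluster of $H=H_\eps(B)$ has fewer than $2b$ vertices.
\end{prop}

\begin{proof}
Recall that $H\succeq\eps\I$ and $(H^{-1})_{vv}=1$. For $v\in U$ we have
\begin{equation}\label{eq:var}
\bigl((H_U)^{-1}\bigr)_{vv}=\max\{2z_v-z^\top Hz\ :\ z\text{ is supported on }U\}.
\end{equation}
This quantity is non-decreasing in $U$, so it is at most $1$. Let $U_r(v)$ be the ball of radius $r$ about $v$, and put
\[
\tau(B)=\min_v\bigl((H_{U_R(v)})^{-1}\bigr)_{vv}.
\]

\emph{Claim.} If $\tau(B)\ge1/4$, then every cluster has fewer than $2b$ vertices, and $\tau(B)\ge1/2$.

The claim implies the proposition. Indeed, $\tau((1-t)\I+tB)$ is continuous for $t\in[0,1]$ by Lemma \ref{lem:scale}, and it equals $1$ at $t=0$. By the claim it takes no value in $[1/4,1/2)$. So it is at least $1/2$ at $t=1$, and the claim applies to $B$.

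To prove the claim, fix a vertex $o$ and put $U=U_R(o)$. Apply Lemma \ref{lem:tree} to $H_{U_{2R}(o)}$, with the notation $\Sigma,\sigma,\rho$ used there. For $v\in U$ we have $U_R(v)\subseteq U_{2R}(o)$, so $1/4\le\sigma_v\le1$. Since $\Sigma\preceq\eps^{-1}\I$, we have $\Sigma^2\preceq\eps^{-1}\Sigma$. Comparing diagonal entries gives $\sum_v\rho_{uv}^2\sigma_v\le1/\eps$, and therefore
\begin{equation}\label{eq:sum}
\sum_{v\in U}\rho_{uv}^2\le b\qquad\text{for all }u\in U .
\end{equation}

\emph{Clusters are small.} By Lemma \ref{lem:tree}(b), a heavy edge $uv$ inside $U$ has $\rho_{uv}^2>1-1/(4b)$. Suppose the cluster of $o$ has at least $2b$ vertices. Then $2b$ of them are joined to $o$ by heavy paths with fewer than $2b$ edges, and these paths lie in $U$. By Lemma \ref{lem:tree}(a), each such vertex $v$ has
\[
\rho_{ov}^2>\bigl(1-1/(4b)\bigr)^{2b}\ge1/2 .
\]
This contradicts \eqref{eq:sum}. As $o$ was arbitrary, all clusters have fewer than $2b$ vertices.

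\emph{Correlations decay.} Let $t_j$ be the sum of $\rho_{ov}^2$ over the vertices $v\in U$ at distance at least $j$ from $o$. Group these vertices by their ancestor at distance $j$. Lemma \ref{lem:tree}(a) and \eqref{eq:sum} give $t_j\le b(t_j-t_{j+1})$ and $t_0\le b$. Hence
\[
t_j\le b(1-1/b)^j\le be^{-j/b}.
\]

\emph{The bound on $\tau$ improves.} Take $j=R-2b$, and let $W$ be the union of the clusters that meet $U_j(o)$. Then $W\subseteq U_{R-1}(o)$. An edge leaving $W$ is not heavy, and both its ends lie in $U$ at distance at least $j$ from $o$.

Define $z_v=\Sigma_{vo}$ for $v\in W$ and $z_v=0$ at all other vertices of $G$. Put $\xi=Hz-e_o$. Then
\[
\xi_u=-\sum_{v\in U\setminus W}h_{uv}\Sigma_{vo}\quad(u\in W),\qquad
\xi_u=\sum_{v\in W}h_{uv}\Sigma_{vo}\quad(u\notin W).
\]
Only edges leaving $W$ contribute to these sums, and $\Sigma_{vo}^2\le\rho_{ov}^2$. The Cauchy--Schwarz inequality and the degree bound give $\|\xi\|^2\le(16b\Delta)^2t_j$. Consequently
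\[
2z_o-z^\top Hz=(H^{-1})_{oo}-\xi^\top H^{-1}\xi\ge1-\frac{\|\xi\|^2}{\eps}\ge1-64\Delta^2b^4e^{-j/b}\ge\frac12 .
\]
Since $z$ is supported on $U$ and $o$ was arbitrary, \eqref{eq:var} gives $\tau(B)\ge1/2$.
\end{proof}

The next proof combines two familiar tools of numerical linear algebra: preconditioning by a forest, and Chebyshev polynomials.

\begin{prop}\label{prop:split}
We have $\fw(G)\le\max\bigl\{48n/b+4,\ (2b\Delta)^{b\Delta+1}\bigr\}$.
\end{prop}

\begin{proof}
Let $B\in\cS(G)$ be positive definite. By Lemma \ref{lem:scale} and Proposition \ref{prop:clusters}, we may rescale $B$ so that $H=B+\eps\I$ has $\tr H^{-1}=n$ and all its clusters have fewer than $2b$ vertices.

\emph{Change of basis.} Let $L\succeq0$ be the block diagonal part of $H$ along the clusters, and put $\kappa=16b\Delta$. Each row of $H-L$ has absolute sum at most $\kappa$, so $\|H-L\|\le\kappa$. The matrix $C=L+\kappa\I$ therefore satisfies
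\begin{equation}\label{eq:C}
H\preceq C\preceq H+2\kappa\I,\qquad C\succeq\kappa\I .
\end{equation}
Every cluster induces a tree. Cholesky elimination, performed one leaf at a time, gives $C=FF^\top$. Here $F$ is invertible, is block diagonal along the clusters, and has $2$-sparse columns. Put $N=F^{-1}BF^{-\top}$, so that $0\preceq N\preceq\I$.

The block of $N$ between two distinct clusters vanishes unless an edge joins them. Each cluster is joined to fewer than $2b\Delta$ others. Put $m=b\Delta$. For a polynomial $f$ of degree at most $m$, each column of $Ff(N)$ is then supported on at most $(2b\Delta)^m$ clusters. Hence
\begin{equation}\label{eq:local}
Ff(N)^2F^\top\ \text{ has factor width at most }(2b\Delta)^{m+1}.
\end{equation}

\emph{A polynomial identity.} Let $x_i=\sin^2\frac{i\pi}{2m+1}$ for $1\le i\le m$, and put
\[
q(x)=\prod_{i=1}^m\Bigl(1-\frac{x}{x_i}\Bigr)^2,\qquad \frac1\eta=\sum_{i=1}^m\frac{2}{x_i}.
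\]
Then $q(\sin^2\theta)=\bigl(\frac{\sin(2m+1)\theta}{(2m+1)\sin\theta}\bigr)^2$. Put $\mu=\kappa/\eps=4b^2\Delta$, which is at most $(2m+1)^2$. For $0<x\le1$ we obtain
\begin{equation}\label{eq:q}
0\le q(x)\le\min\Bigl\{1,\frac1{\mu x}\Bigr\}\le\frac{2}{1+\mu x}.
\end{equation}
Moreover, $q(x)\ge1-x/\eta$ for every real $x$. For $x\le x_1$ this is the Weierstrass product inequality, and for $x>x_1$ the right side is negative.

The polynomial $x-\eta(1-q(x))$ is thus non-negative on $\R$ and has degree $2m$. It equals $f_1^2+f_2^2$ for real polynomials $f_1,f_2$ of degree at most $m$. Substituting $N$ gives
\begin{equation}\label{eq:split}
B=Ff_1(N)^2F^\top+Ff_2(N)^2F^\top+\eta\,F\bigl(\I-q(N)\bigr)F^\top .
\end{equation}
The first two terms are covered by \eqref{eq:local}.

\emph{The last term.} By \eqref{eq:C} we have $C+\mu B\succeq\kappa\I+\mu B=\mu H$. Using \eqref{eq:q} and then \eqref{eq:C},
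\[
\tr q(N)\le2\tr\bigl((\I+\mu N)^{-1}\bigr)=2\tr\bigl(C(C+\mu B)^{-1}\bigr)\le\frac2\mu\tr(CH^{-1})\le\frac{2(1+2\kappa)n}{\mu}\le\frac{24n}{b}.
\]
Also $0\preceq\I-q(N)\preceq\I$. Lemma \ref{lem:proj}, with $r=n-\lceil24n/b\rceil$, shows that $\I-q(N)$ has factor width at most $24n/b+2$. Multiplication by $F$ at most doubles the number of non-zero entries of a vector. So the last term of \eqref{eq:split} has factor width at most $48n/b+4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(2)]
We may assume $\Delta\ge2$. For $b\ge8$, both $4R+1$ and $(b\Delta+1)\log(2b\Delta)$ are $O_\Delta(b\log b)$. Take $b=\lfloor c\,g/\log g\rfloor$, where $c=c(\Delta)\in(0,1)$ is so small that both quantities are at most $g/2$ whenever $b\ge8$.

If $b<8$, the assertion follows from $\fw(G)\le n$. Otherwise Proposition \ref{prop:split} applies. Since $e^{g/2}\le\sqrt n$, it gives $\fw(G)\le\max\{48n/b+4,\sqrt n\}$. This is $O_\Delta(n\log g/g)$, because $g\le\log n$.
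\end{proof}

\subsection{Proofs of Corollaries \ref{cor:regular} and \ref{cor:dense}}

The lower bound in Corollary \ref{cor:regular} needs one more construction. It uses triangles to force linear relations in a completion, a device applied to triangular grids in \cite{FHJM}. We apply it to a real version of the fast Fourier transform.

\begin{prop}\label{prop:fft}
For $d=2^s\ge2$ there is a graph $\Gamma_d$ with $O(d\log d)$ vertices and edges and with $\fw(\Gamma_d)\ge d$.
\end{prop}

\begin{proof}
Let $\Omega_0=\{\pm1\}$ and $\Omega_s=\{\pm\sqrt{2+y}:y\in\Omega_{s-1}\}$. Then $\Omega_s$ consists of $2^{s+1}$ points of $(-2,2)$. We build a linear circuit that evaluates a polynomial $f$ of degree less than $2^s$ on $\Omega_s$.

For $s=0$, a single input node holds the constant $f$. For $s\ge1$, write $f$ uniquely as
\[
f(x)=f_0(x^2-2)+xf_1(x^2-2),
\]
and take disjoint circuits for $f_0$ and $f_1$. For each $\omega\in\Omega_s$, add a node that computes $f(\omega)$ from the nodes holding $f_0(\omega^2-2)$ and $f_1(\omega^2-2)$. Join these three nodes by a triangle. The resulting graph $\Gamma_d$ has the stated size, and its $d$ input nodes give coordinates on the space of polynomials.

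Let $P$ be the matrix whose rows are the linear functionals computed at the nodes. Let $A\in\cS(\Gamma_d)$ be the matrix of the sum of the squares of the three-term equations of the circuit. Then $A\succeq0$, and $\ker A$ is the column space of $P$.

Any $d-1$ rows of $P$ annihilate some non-zero polynomial. Choose one such polynomial for each set of $d-1$ rows, and choose $\theta\in\R$ that is a root of none of them. The functional $\ell:f\mapsto f(\theta)$ then lies in the span of no $d-1$ rows. For $\beta>1$ close to $1$, the form $Q=\I-\beta\ell\ell^\top/\|\ell\|^2$ is non-negative on each of these spans. So $X=PQP^\top$ lies in the $(d-1)$-PSD closure.

Lagrange interpolation of $f^2$ gives $f(\theta)^2=\sum_{\omega\in\Omega_s}\lambda_\omega f(\omega)^2$, with coefficients independent of $f$. Thus $\ell\ell^\top=P^\top\Lambda P$ for a diagonal matrix $\Lambda$.

Suppose $X$ has a completion $Y$. Then $\ip{A}{Y}=\ip{A}{X}=0$, so $Y=PZP^\top$ with $Z\succeq0$. This gives
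\[
0\le\ell^\top Z\ell=\ip{\Lambda}{Y}=\ip{\Lambda}{X}=\ell^\top Q\ell<0,
\]
a contradiction. By Lemma \ref{lem:dual}, $\Gamma_d$ is not $(d-1)$-exact.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
Put $g=\lfloor\log n/(2\log\Delta)\rfloor$. The expected number of cycles of length less than $g$ is $O(\Delta^g)=O(\sqrt n)$, by the standard count in the pairing model \cite{Wor}. With probability tending to $1$, deleting at most $n^{2/3}$ vertices therefore leaves a graph of girth at least $g$. Theorem \ref{thm:upper}(2) and Lemma \ref{lem:ops}(d) give the upper bound.

For some $\alpha>0$, with probability tending to $1$, every set $S$ of at most $n/2$ vertices has at least $\alpha|S|$ outgoing edges \cite{Bol}. Balanced vertex separators then have linear size, so $\tw(G)=\Omega(n)$. By \cite[Theorem 1.1]{CN}, such an expander contains as a minor every graph with at most $c'n/\log n$ vertices and edges, where $c'=c'(\alpha,\Delta)>0$. It therefore has a minor $\Gamma_d$ with $d=\Omega(n/\log^2n)$. Proposition \ref{prop:fft} and Lemma \ref{lem:ops}(b) give the lower bound.
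\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
Almost all graphs have $\vartheta(G)=\Omega(\sqrt n)$ \cite{Juh}, so Theorem \ref{thm:upper}(1) gives the bound on $\fw(G)$.

Put $t=\lceil3\log_2n\rceil$. By a union bound, in almost all graphs any two disjoint sets of $t$ vertices are joined by an edge. The connected sets with at least $t$ vertices then form a bramble. If $S$ meets all of them, every component of $G-S$ has fewer than $t$ vertices. It follows that $n-|S|<3t$, since otherwise the components could be split into two groups with at least $t$ vertices each. Every bramble can be met by $\tw(G)+1$ vertices \cite{ST}, so $\tw(G)\ge n-3t$.
\end{proof}

\end{document}
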